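# Sharp Covering Numbers for Diverse Voting Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Yu and Zhou bounded the logarithm of the sup-norm covering number of votes of $n$ classifiers with pairwise diversity at least $q$. On $m$ examples and at radius $\epsilon$, their bound is of order at least $\epsilon^{-2}\ln n\ln m$ for every $q$. In this paper the classifiers may come from any class of VC dimension $d$, and we prove the bound $O(k\ln(e+m/k))$, where $k=\min\{d,mr^2\}/\epsilon^2$ and $r^2=1/n+(1-1/n)(1-q)$. It holds for all radii below a threshold of order $(\ln\ln m)^{-2-o(1)}$, and above the threshold it holds up to a factor polynomial in $\ln\ln m$. Below the threshold it removes the squared iterated logarithm from the best bound we know for VC classes, even without a diversity constraint. We give a matching lower bound. For a fixed list of classifiers we determine the worst-case order without the threshold.

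**Key words:** diversity, voting, covering number, VC dimension

## 1 Introduction

A voting ensemble averages many classifiers, and its members are commonly chosen to disagree with one another. One way to examine this practice is to ask how much a diversity requirement shrinks the set of possible votes. The usual measure of size is the sup-norm covering number $\mathcal N_\infty$, which controls generalization through the margin [4].

Li, Yu and Zhou [15] took this approach. For votes of $n$ classifiers with diversity at least $q$, their main theorem gives

$$\log_2\mathcal N_\infty\le\frac{36(1+\ln n)}{\epsilon^2}\log_2\big(2m\lceil 4r/\epsilon+2\rceil+1\big),\qquad r^2=\frac1n+\Big(1-\frac1n\Big)(1-q).\tag{1}$$

Their argument follows Zhang [23] and applies to convex combinations of one fixed list of $n$ classifiers. Some restriction of this kind is necessary: for $q=0$, arbitrary classifiers produce all $2^m$ sign vectors. Two questions remain. The first is whether (1) has the right dependence on diversity. The second is whether $\ln n$ can be replaced by the VC dimension $d$, so that the members may be chosen from an infinite class. Sauer's lemma replaces it only by $d\ln(em/d)$.

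In this paper, we address both questions. Put $k=\min\{d,mr^2\}/\epsilon^2$.

- Theorem 1 gives $\ln\mathcal N_\infty=O(k\ln(e+m/k))$ for every class of VC dimension $d$ when $\epsilon\le(\ln\ln m)^{-2-o(1)}$. For larger $\epsilon$ it loses a factor of at most $(\ln\ln m)^{2+o(1)}$, which we have not been able to remove.
- Theorem 2 gives a matching lower bound, attained by unweighted votes of exactly $n$ classifiers.
- Theorem 3 determines the worst-case order in the fixed-list setting of (1). There, diversity can reduce both the leading factor and the effective sample size.

Section 2 reviews earlier bounds. Section 3 proves the upper bound, Section 4 proves its optimality, and Section 5 concludes.

## 2 Related Work

For convex combinations of $n$ bounded functions, bounds of order $\epsilon^{-2}\ln n\ln m$ go back to Carl [7], and Zhang [23] derived them from multiplicative updates. Li, Yu and Zhou [15] introduced diversity into the second logarithm. Their constraint confines the vote to a Euclidean ball, whose sup-norm entropy was determined by Schütt [21]. The term $mr^2$ in our upper bound is this classical estimate.

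For VC classes, the known bounds pass through the fat-shattering dimension, beginning with Alon et al. [2]. The strongest we know is due to Høgsgaard and Larsen [12], who used a theorem of Rudelson and Vershynin [19]. For votes clipped at a level of order $\epsilon$, they obtained

$$\ln\mathcal N_\infty=O\big(d\epsilon^{-2}\ln x\,(\ln\ln x)^2\big),\qquad x=m\epsilon^2/d.\tag{2}$$

More recent work optimizes the shattering scale, either with a $\ln^2m$ factor in the sup norm [1] or in the weaker $\ell_2$ norm [3]. Tight margin bounds are now known for finite classes [14], and for VC classes at zero margin error [11]. Their proofs avoid sup-norm covers.

Our proof borrows from several sources. Moran and Yehudayoff [17] used a game to turn accuracy under each distribution into accuracy at each point. Jiang, Munagala and Wang [13] showed that one small committee can serve most members of a large electorate, which suggested looking for one small set of examples that serves a whole ensemble. We also use a normalization in the spirit of Sinkhorn [22], Nash's fixed-point map [18], and chaining [8]. The random classifiers in Section 4 are in the tradition of [9].

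Sample compression poses a related problem for a single concept. Near-quadratic schemes are now known [6], and iterated logarithms of the class size occur in [16, 24]. We use none of these results, and we claim no priority for halving arguments in that setting.

## 3 Diversity and Covering Numbers of Voting

This section fixes the notation, proves two approximation lemmas, and combines them. The letters $C$ and $c$ denote positive universal constants whose values may change.

### 3.1 Basics and Diversity Measure

Let $\mathcal H$ be a nonempty class of $\{-1,+1\}$-valued classifiers of VC dimension at most $d$, where $d\ge1$ is an integer. Let $S=(x_1,\dots,x_m)$ be a sample. An ensemble is a list $H=(h_1,\dots,h_n)$ of $n\ge2$ members of $\mathcal H$, with repetitions allowed. Its vote is $f=\frac1n\sum_jh_j$. We identify functions with their vectors of values on $S$.

**Definition 1** ([15]). *The diversity of $H$ on $S$ is*

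$$\mathtt{div}(H)=1-\frac1{n(n-1)}\sum_{j\ne l}\frac1m\sum_{i=1}^mh_j(x_i)h_l(x_i).$$

As observed in [15], expanding the square gives $\|f\|_2^2/m=1/n+(1-1/n)(1-\mathtt{div}(H))$. With $r$ as in (1), it follows that

$$\mathtt{div}(H)\ge q\iff\|f\|_2^2\le mr^2.\tag{3}$$

Let $\mathcal F_q(S)$ be the set of votes of such ensembles. For any $r\ge0$, let

$$\mathcal C_r(S)=\{f\in\operatorname{conv}(\mathcal H):\|f\|_2^2\le mr^2\}.$$

When $r$ and $q$ are related by (1), $\mathcal C_r(S)$ contains $\mathcal F_q(S)$. It also contains weighted votes.

**Definition 2.** *For $\mathcal F\subset\mathbb R^m$, the covering number $\mathcal N_\infty(\mathcal F,\epsilon)$ is the least number of closed sup-norm balls of radius $\epsilon$ that cover $\mathcal F$.*

Our bounds use the increasing function $\Psi(s)=s\ln(e+m/s)$, with $\Psi(0)=0$. It satisfies

$$\Psi(ts)\le t\Psi(s)\quad(t\ge1),\qquad\Psi(ts)\le t\Big(1+\ln\frac1t\Big)\Psi(s)\le2\sqrt t\,\Psi(s)\quad(0<t\le1).\tag{4}$$

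For $\ell\le2m$ and $s\ge0$, splitting integer vectors into positive and negative parts gives

$$\#\{a\in\mathbb Z^\ell:\|a\|_1\le s\}\le\binom{2\ell+\lfloor s\rfloor}{\lfloor s\rfloor}\le e^{4\Psi(s)}.\tag{5}$$

In particular, (5) bounds the number of subsets of $[m]=\{1,\dots,m\}$ of size at most $s$.

Let $G\subset\{-1,+1\}^m$ be the set of prediction vectors of $\mathcal H$ on $S$. For $V\subset[m]$, let $G_V$ be the set of their restrictions to $V$. The *cell* $[g]_V$ consists of the members of $G$ that agree with $g$ on $V$. For a distribution $\nu$ on $[m]$, put $\operatorname{dist}_\nu(g,g')=\nu\{i:g_i\ne g_i'\}$. We use two standard results.

- **Sauer's lemma** [20]. We have $\ln|G_V|\le d\ln(e\max\{1,|V|/d\})$.
- **The net theorem** [5, 10]. For every $\nu$ and $0<\rho\le1/2$, there is a set $V$ of size at most $C(d/\rho)\ln(1/\rho)$ all of whose cells have $\operatorname{dist}_\nu$-diameter at most $\rho$. This is the usual theorem applied to the disagreement sets of pairs in $G$, which have VC dimension $O(d)$.

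We write $\mathrm{KL}$ for relative entropy, in natural logarithms.

### 3.2 Theoretical Results

A vote is the mean of a distribution $w$ on $G$. Multiplicative updates describe this mean cheaply when $w$ has small relative entropy with respect to a known prior. Under the uniform prior, that relative entropy can be of order $d\ln(m/d)$. We reduce it by changing the prior and slightly moving $w$.

For a distribution $\pi$ of full support on $G$, define

$$\pi^V(g)=\frac{\pi(g)}{|G_V|\,\pi([g]_V)}.$$

This distribution has full support and gives all cells equal mass.

**Lemma 1.** *There is a universal constant $C_1$ with the following property. Let $w,\pi$ be distributions on $G$, with $\pi$ of full support, and let $0<\eta\le1$. There are a set $V\subset[m]$ with $|V|\le C_1(d/\eta)\ln(2/\eta)$ and a transition kernel $Q$ on $G$ such that, for $g\sim w$ and $g'\sim Q(\cdot\mid g)$,*

$$\Pr[g_i\ne g_i']\le\eta\quad\text{for every }i\in[m],\tag{6}$$

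$$\mathbb E_g\,\mathrm{KL}\big(Q(\cdot\mid g)\,\|\,\pi^V\big)\le\tfrac12\mathrm{KL}(w\|\pi)+C_1d\ln(2/\eta).\tag{7}$$

*Proof.* Put $\rho=\eta/4$. For $a\in\{1,3,5\}$, let $\phi_a$ equal $1$ on $[0,a\rho]$, equal $0$ on $[(a+1)\rho,\infty)$, and be linear in between. For a distribution $\nu$ on $[m]$, define

$$Z_a(g)=\sum_{g'\in G}\pi(g')\phi_a(\operatorname{dist}_\nu(g,g')),\qquad Q_a(g'\mid g)=\frac{\pi(g')\phi_a(\operatorname{dist}_\nu(g,g'))}{Z_a(g)},$$

and let $Q=(Q_1+Q_3)/2$. Since $Z_a(g)\ge\pi(g)>0$, these kernels depend continuously on $\nu$.

We first choose $\nu$. Let $e_i(\nu)=\Pr[g_i\ne g_i']$. The kernel $Q$ moves every $g$ by at most $4\rho$, so $\sum_i\nu_ie_i(\nu)\le\eta$ for all $\nu$. Put $b_i(\nu)=\max\{e_i(\nu)-\eta,0\}$. By Brouwer's theorem, the continuous map

$$\nu\longmapsto\frac{\nu+b(\nu)}{1+\sum_ib_i(\nu)}$$

has a fixed point in the simplex. At this point $b_i=\nu_i\sum_jb_j$ for all $i$. If $\sum_jb_j>0$, then $e_i>\eta$ throughout the support of $\nu$, a contradiction. Thus $b=0$, which is (6).

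Fix this $\nu$, and take $V$ from the net theorem at radius $\rho$. If $Q_a(g'\mid g)>0$, the whole cell $[g']_V$ lies within distance $(a+2)\rho$ of $g$. Hence $\pi([g']_V)\le Z_{a+2}(g)$, and

$$\frac{Q_a(g'\mid g)}{\pi^V(g')}\le|G_V|\frac{Z_{a+2}(g)}{Z_a(g)}\qquad(a=1,3).$$

We also have $Z_5(g)\le1$ and $Z_1(g)\ge\pi([g]_V)$. Convexity of relative entropy therefore gives

$$\mathrm{KL}\big(Q(\cdot\mid g)\|\pi^V\big)\le\ln|G_V|+\frac12\ln\frac{Z_5(g)}{Z_1(g)}\le\ln|G_V|+\frac12\ln\frac1{\pi([g]_V)}.$$

Let $\bar w,\bar\pi$ be the distributions induced on the cells. The expectation of the last logarithm equals $\mathrm{KL}(\bar w\|\bar\pi)$ plus the Shannon entropy of $\bar w$. By data processing, it is at most $\mathrm{KL}(w\|\pi)+\ln|G_V|$. Finally, Sauer's lemma gives $\ln|G_V|\le Cd\ln(2/\eta)$, which proves (7). □

By convexity, the right side of (7) also bounds $\mathrm{KL}(w'\|\pi^V)$, where $w'$ is the law of $g'$. The next lemma is the multiplicative-update argument of [23], in a form that gains from rare events.

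**Lemma 2.** *Let $p$ be a distribution of full support on a finite set $\Omega$, let $z:\Omega\to\{0,1\}^{2m}$, and let $K,\sigma,\delta>0$. Consider the distributions $u$ on $\Omega$ with $\mathrm{KL}(u\|p)\le K$ and $\mathbb E_uz_i\le\sigma$ for all $i$. Their means $\mathbb E_uz$ have a sup-norm $\delta$-cover of size at most $\exp(4\Psi(4K\sigma/\delta^2))$.*

*Proof.* If $\delta\ge\sigma$, the zero vector suffices. Otherwise put $\lambda=\delta/(2\sigma)$, and for $a\in\mathbb Z^{2m}$ let $p_a$ be the distribution proportional to $p\,e^{\lambda\langle a,z\rangle}$.

Start at $a=0$. Suppose that $\mu=\mathbb E_uz_i$ and $\beta=\mathbb E_{p_a}z_i$ differ by more than $\delta$ for some $i$. Add $\tau=\operatorname{sign}(\mu-\beta)$ to $a_i$. This decreases $\mathrm{KL}(u\|p_a)$ by

$$\tau\lambda\mu-\ln\big(1+\beta(e^{\tau\lambda}-1)\big)\ge\tau\lambda\mu-\beta(e^{\tau\lambda}-1).$$

For $\tau=1$, the right side is at least $\lambda(\mu-\beta)-\lambda^2\beta$. For $\tau=-1$, it is at least $-\lambda\mu+(\mu+\delta)(\lambda-\lambda^2/2)$. Both quantities are at least $\lambda\delta-\lambda^2\sigma=\delta^2/(4\sigma)$.

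Relative entropy is nonnegative, so the process stops within $4K\sigma/\delta^2$ steps. Thus the vectors $\mathbb E_{p_a}z$ with $\|a\|_1\le4K\sigma/\delta^2$ form a cover, and (5) counts them. □

**Theorem 1.** *Put*

$$J=\Big\lceil\log_2\Big(2+\frac{\ln|G|}d\Big)\Big\rceil,\qquad\Gamma=1+\epsilon J^2\ln(2J).$$

*For every sample $S$ of size $m$, every $r\ge0$ and every $0<\epsilon\le1$,*

$$\ln\mathcal N_\infty(\mathcal C_r(S),\epsilon)\le C\,\Psi\!\left(\frac{\min\{\Gamma d,\ mr^2\}}{\epsilon^2}\right).$$

*In particular, the bound holds for $\mathcal F_q(S)$ with $r$ as in (1).*

*Proof.* Round each coordinate of $f\in\mathcal C_r(S)$ toward zero to a multiple of $\epsilon$. The result is $\epsilon a$, where $a$ is an integer vector with $\|a\|_1\le\|a\|_2^2\le mr^2/\epsilon^2$. By (5), this gives the bound $4\Psi(mr^2/\epsilon^2)$.

It remains to cover all of $\operatorname{conv}(G)$ with logarithmic size $C\Psi(\Gamma d/\epsilon^2)$. Let $f$ be the mean of a distribution $w$ on $G$, and put $L=\lceil\log_2(4J/\epsilon)\rceil$.

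*Step 1: reducing the relative entropy.* Start with $w$ and the uniform prior. The relative entropy is at most $\ln|G|\le2^Jd$. Apply Lemma 1 $J$ times with $\eta=2^{-L}$, each time replacing $(w,\pi)$ by $(w',\pi^V)$. Call the final pair $(w_L,\pi_*)$. By (7), $\mathrm{KL}(w_L\|\pi_*)\le CdL$. By (6),

$$\|f-\mathbb E_{w_L}g\|_\infty\le2J2^{-L}\le\epsilon/2.\tag{8}$$

Let $U$ be the union of the $J$ sets used. Then $|U|\le s_*:=2C_1dJL2^L$. By induction, $\pi_*$ is constant on each cell of $U$, so $\pi_*(g)\le1/|[g]_U|$. Define

$$\pi_L(g)=\frac1{|G_U|\,|[g]_U|}.$$

This prior depends only on $U$, and $\pi_*\le|G_U|\pi_L$. Since $J\le2^L$, Sauer's lemma gives $\ln|G_U|\le CdL$. Consequently $\mathrm{KL}(w_L\|\pi_L)\le K_L$, where

$$K_j=Ad(j+2)$$

and $A\ge4C_1$ is a sufficiently large universal constant.

*Step 2: building a chain.* For $j=L,L-1,\dots,1$, apply Lemma 1 to $(w_j,\pi_j)$ with $\eta=2^{-j}$. This gives a set $V_j$ and a random pair $(g^j,g^{j-1})$. Let $w_{j-1}$ be the law of $g^{j-1}$, and put $\pi_{j-1}=\pi_j^{V_j}$.

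For $j\ge1$ we have $K_j/2+C_1d(j+1)\le K_{j-1}$. By induction, the left side of (7) at step $j$ is at most $K_{j-1}$, and so is $\mathrm{KL}(w_{j-1}\|\pi_{j-1})$. The chain rule then gives

$$\mathrm{KL}\big(\operatorname{Law}(g^j,g^{j-1})\,\|\,\pi_j\otimes\pi_{j-1}\big)\le K_j+K_{j-1}\le2K_j.\tag{9}$$

The sets satisfy $|V_j|\le2^{j-L}s_*$, and the means satisfy

$$\mathbb E_{w_L}g=\mathbb Eg^0+\sum_{j=1}^L\mathbb E(g^j-g^{j-1}).\tag{10}$$

*Step 3: covering the terms.* Fix $U,V_L,\dots,V_1$, which determine all the priors $\pi_j$. Put $\delta_j=\epsilon2^{-j/4}/60$.

For $j\ge1$, apply Lemma 2 on $G\times G$ to the $2m$ indicators of the events $g_i^j-g_i^{j-1}=\pm2$. By (6) and (9), we may take $p=\pi_j\otimes\pi_{j-1}$, $K=2K_j$ and $\sigma=2^{-j}$. For $j=0$, apply it on $G$ to the indicators of $g_i^0=\pm1$, with $p=\pi_0$, $K=2K_0$ and $\sigma=1$.

Taking $\delta=\delta_j$, we cover the $j$th term of (10) at radius $4\delta_j$ by at most $e^{4\Psi(s_j)}$ vectors, where

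$$s_j=8K_j2^{-j}/\delta_j^2\le C(j+2)2^{-j/2}d/\epsilon^2.$$

Since $\sum_{j\ge0}4\delta_j<\epsilon/2$, (8) shows that a sum of one vector from each cover is within $\epsilon$ of $f$.

*Step 4: counting.* Count both the sets and the chosen vectors. By (4) and (5), the logarithm of the number of possible sums is at most

$$4\Psi(s_*)+4\sum_{j=1}^L\Psi(2^{j-L}s_*)+4\sum_{j=0}^L\Psi(s_j)\le C\Psi(s_*)+C\Psi(d/\epsilon^2).$$

Here $s_*\le C(d/\epsilon^2)\,\epsilon J^2\ln(2J/\epsilon)$. If $\epsilon\ge J^{-4}$, then $\ln(2J/\epsilon)\le5\ln(2J)$. Otherwise $\epsilon J^2\ln(2J/\epsilon)\le\sqrt\epsilon\ln(2\epsilon^{-5/4})\le C$. In both cases $s_*\le C\Gamma d/\epsilon^2$, and the theorem follows from (4). □

### 3.3 Remarks and Discussions

For a fixed list of $n$ classifiers, take $d=\lfloor\log_2n\rfloor$. Then $J\le2$ and $\Gamma\le C$ for every $\epsilon$. Thus Theorem 1 implies (1) up to a universal constant, and it improves the leading factor from $\ln n$ to $\min\{\ln n,mr^2\}$.

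For a general class, Sauer's lemma gives

$$J\le J_m:=\big\lceil\log_2\big(3+\ln\max\{1,m/d\}\big)\big\rceil.$$

Hence $\Gamma\le2$ whenever $\epsilon\le1/(J_m^2\ln(2J_m))$. This threshold is at least $(\ln\ln m)^{-2-o(1)}$, uniformly in $d$ and $n$.

To compare with (2), take $r=1$ and let $x=m\epsilon^2/d$ be large. If $1/\epsilon\le x$, then $J_m\le C\ln\ln x$. Otherwise $\Gamma\le C$. So Theorem 1 replaces the factor $(\ln\ln x)^2$ in (2) by

$$1+\epsilon(\ln\ln x)^2\ln\ln\ln x,$$

and it needs no clipping. This is an improvement as soon as $\epsilon=o(1/\ln\ln\ln x)$. For constant $\epsilon$ we do not improve (2).

## 4 Optimality of the Bound

In this section, we construct many separated votes of small Euclidean norm. By (3), small norm is the same as high diversity. Throughout, $k=\min\{d,mr^2\}/\epsilon^2$.

### 4.1 Construction

**Lemma 3.** *There is a universal constant $C_0\ge2^{11}$ with the following property. Suppose that*

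$$0<\epsilon\le\frac1{32},\qquad0<r\le1,\qquad C_0\le k\le m,\qquad d\ge C_0\ln\frac{\ln(2m)}{\epsilon r}.\tag{11}$$

*Then there are at most $2^{d-1}$ classifiers on a set $X_0$ of at most $m/8$ points whose convex hull contains at least $e^{c\Psi(k)}$ vectors at pairwise sup-norm distance at least $4\epsilon$. Each of these vectors satisfies $\|v\|_2^2\le mr^2/4$ and $\|v\|_\infty\le8\epsilon$.*

*Proof.* Put $\alpha=8\epsilon$, $s=\lfloor2^{-11}k\rfloor$ and $M=\lfloor m/(8s)\rfloor$. Then

$$s\alpha^2\le\min\{d,mr^2\}/32,\qquad s\ge2^{-12}k,\qquad M\ge e+m/k.$$

Let $B=\lceil16r^{-2}\ln(2m)\rceil$. Hoeffding's inequality and a union bound give vectors $\xi^1,\dots,\xi^M\in\{-1,+1\}^B$ with $|\langle\xi^a,\xi^{a'}\rangle|\le rB/2$ for $a\ne a'$.

Next we find a small set $P\subset\{-1,+1\}^s$ whose convex hull contains $[-\alpha,\alpha]^s$. Fix $z\in\{-1,+1\}^s$. For a uniformly random sign vector $p$, put $W(p)=\prod_i(1+2\alpha z_ip_i)>0$. The variable $W(p)(z_ip_i-\alpha)$ has mean $\alpha$ and second moment at most $2e^{4\alpha^2s}$.

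Draw $T=\lceil4s\alpha^{-2}e^{4\alpha^2s}\rceil$ independent vectors $p$. By Chebyshev's inequality and a union bound over $i$, with probability at least $1/2$ their $W$-weighted average $y$ satisfies $z_iy_i\ge\alpha$ for all $i$. Let $P$ be the union of $s+1$ independent such batches. With positive probability, $\operatorname{conv}(P)$ contains such a $y$ for each of the $2^s$ choices of $z$. Fix such a $P$. Then $\max_{p\in P}\langle u,p\rangle\ge\alpha\|u\|_1$ for every $u\in\mathbb R^s$, so $\operatorname{conv}(P)\supset[-\alpha,\alpha]^s$ by separation.

On $X_0=[s]\times[M]$, define

$$h_{b,p}(i,a)=p_i\xi_b^a\qquad(b\in[B],\ p\in P).$$

Since $s\le d/\epsilon^2$, the logarithm of the number of these classifiers is at most

$$\ln\big(B(s+1)T\big)\le\frac d8+C\ln d+C\ln\frac{\ln(2m)}{\epsilon r}.$$

Condition (11) implies $d\ge C_0$, so this is at most $(d-1)\ln2$ when $C_0$ is large.

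For $t\in[M]^s$, choose $b$ uniformly, and then choose $p\in P$ with conditional mean $(\alpha\xi_b^{t_i})_{i\le s}$. The mean of $h_{b,p}$ is

$$v_t(i,a)=\alpha\langle\xi^{t_i},\xi^a\rangle/B.$$

It equals $\alpha$ when $a=t_i$, and otherwise has absolute value at most $\alpha r/2$. Distinct $v_t$ are therefore at distance at least $\alpha/2=4\epsilon$. Moreover, $\|v_t\|_2^2\le s\alpha^2+m\alpha^2r^2/32\le mr^2/4$. There are $M^s\ge e^{c\Psi(k)}$ such vectors. □

### 4.2 Results

We first pass from weighted votes to ensembles in the sense of Definition 1.

**Theorem 2.** *Let $0\le q\le1$ and $n\ge8\epsilon^{-2}\ln(2m)$. Define $r$ by (1), and assume (11). There are a class $\mathcal H$ of at most $2^d$ classifiers and a sample $S$ of size $m$ such that*

$$\ln\mathcal N_\infty(\mathcal F_q(S),\epsilon)\ge c\,k\ln(e+m/k).$$

*Proof.* Form $S$ by adding new points to $X_0$. Extend each classifier of Lemma 3 in two ways, by the constant $+1$ and by the constant $-1$ on the new points. This gives at most $2^d$ classifiers, so the VC dimension is at most $d$.

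For each vector $v$ of Lemma 3, draw $n$ classifiers independently from a distribution with mean $v$. Let $f$ be their vote on $X_0$. By Hoeffding's inequality, $\max_{X_0}|f-v|\le\epsilon/2$ with probability at least $7/8$. Since $q\le1$, we have $1/n\le r^2$, and so

$$\mathbb E\sum_{x\in X_0}f(x)^2\le\frac{mr^2}4+\frac m{8n}\le\frac{3mr^2}8.$$

By Markov's inequality, the sum is at most $3mr^2/4$ with probability at least $1/2$. Fix a draw for which both events hold.

Extend the drawn classifiers alternately by $+1$ and $-1$. The new points contribute at most $m/n^2\le mr^2/4$ to $\|f\|_2^2$. By (3), the ensemble has diversity at least $q$. Votes obtained from different $v$ are at distance at least $3\epsilon$, so no ball of radius $\epsilon$ contains two of them. □

**Corollary 1.** *Under the assumptions of Theorem 2, suppose also that $\epsilon J_m^2\ln(2J_m)\le1$ or that $mr^2\le d$. Then the supremum of $\ln\mathcal N_\infty(\mathcal F_q(S),\epsilon)$, over classes of VC dimension at most $d$ and samples of size $m$, is*

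$$\Theta\big(k\ln(e+m/k)\big).$$

*Proof.* In either case $\min\{\Gamma d,mr^2\}/\epsilon^2\le2k$. Apply Theorems 1 and 2. □

We now return to the setting of (1), where $\mathcal H$ is a fixed list of $n$ classifiers. The next theorem allows $r^2<1/n$, which corresponds to negatively correlated members ($q>1$).

**Theorem 3.** *Let $n\ge2$, $d=\lfloor\log_2n\rfloor$, $0<r\le1$ and $0<\epsilon\le1$. Put $m_*=\min\{m,\ nmr^2/\epsilon^2\}$. Every list of $n$ classifiers and every sample $S$ of size $m$ satisfy*

$$\ln\mathcal N_\infty(\mathcal C_r(S),\epsilon)\le Ck\ln(e+m_*/k).$$

*If $\epsilon\le1/32$, $C_0\le k\le m$ and $n\ge(\ln(2m)/\epsilon)^{6C_0}$, then some list and sample attain this bound up to a universal constant.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the span of the $n$ prediction vectors. Every $f\in\mathcal C_r(S)$ satisfies $f_i^2\le mr^2\Pi_{ii}$, and $\sum_i\Pi_{ii}\le n$. So outside a fixed set of at most $m_*$ coordinates, every such $f$ is within $\epsilon$ of zero. Apply Theorem 1 on that set, keeping the bound $mr^2$ on the squared norm. Since $\Gamma\le C$, the upper bound follows.

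For the lower bound, put

$$\gamma=1/C_0,\qquad m'=\min\{m,\lceil n^\gamma mr^2/\epsilon^2\rceil\},\qquad r'^2=mr^2/m'.$$

Replacing $(m,r)$ by $(m',r')$ leaves $k$ unchanged. We have $k\le m'$ and $\epsilon/\sqrt{2n^\gamma}\le r'\le1$. Hence

$$C_0\ln\frac{\ln(2m')}{\epsilon r'}\le\frac12\ln n+3C_0\ln\frac{\ln(2m)}\epsilon\le\ln n\le d,$$

and Lemma 3 applies to $(m',r')$. Extend its classifiers to $m$ points in the two ways used above, and split each weight equally between the two extensions. This uses at most $2^d\le n$ classifiers. The separated vectors vanish on the added points, so they belong to $\mathcal C_r(S)$. We obtain the lower bound $ck\ln(e+m'/k)$.

If $m'=m$, we are done. Otherwise put $y=mr^2/(\epsilon^2k)\ge1$. Then $m'/k\ge n^\gamma y\ge(ny)^\gamma\ge(m_*/k)^\gamma$, so $\ln(e+m'/k)\ge\gamma\ln(e+m_*/k)$. □

These results also limit the interpretation of diversity as a regularizer. A margin bound at level $\theta$ uses a cover of radius $\epsilon=\theta/2$. Suppose that some admissible vote has margin above $\theta$ on half of the sample. Then (3) forces $r^2\ge2\epsilon^2$. If also $d\le m\epsilon^2$, then $k=d/\epsilon^2$ and $m_*=m$, neither of which depends on $q$. Within the ranges of Corollary 1 and Theorem 3, diversity therefore changes the worst-case value of $\ln\mathcal N_\infty$ at such margins by at most a constant factor.

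Li, Yu and Zhou assume the diversity bound on every sample, whereas $\mathcal F_q(S)$ requires it only on $S$. Our upper bounds apply under their stronger assumption. So does Theorem 2 when $r\ge9\epsilon$, because the constructed votes are then bounded by $r$ at every point.

## 5 Conclusion and Future Work

In the ranges stated above, the sup-norm complexity of diverse voting is governed by $k=\min\{d,mr^2\}/\epsilon^2$, and its worst-case order is $k\ln(e+m/k)$. This extends the theorem of Li, Yu and Zhou to infinite base classes and identifies the correct dependence on diversity. The main tool is Lemma 1, which halves relative entropy, up to an additive term, using one small set of examples for the whole ensemble.

It remains open whether the factor $\Gamma$ can be removed for VC classes at constant radius. Our lower bound also requires $d$ to be at least a constant multiple of $\ln(\ln(2m)/(\epsilon r))$, and it does not settle the order for smaller $d$.
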